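\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cV{\mathcal{V}}
\def\vf{\mathbf{f}}
\def\TV{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Sparsification of Sums of Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well an average of convex Lipschitz functions of $d$ variables
can be approximated, uniformly over a ball, by reweighting $n$ of them. The
worst-case error is $n^{-1/2-3/(2d)}$, up to a factor polynomial in $d$ and with
no logarithm. This rate was known for sums of hinge functions, through the
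theory of zonoids; we show that no convex loss is harder. It follows that every
sum of norms on $\R^d$ has a $(1\pm\epsilon)$ sparsifier with
$O_d(\epsilon^{-2(d-1)/(d+2)})$ terms. This is optimal, and improves on the
$\epsilon^{-2}$ in existing general bounds. For fixed $d$, the weights can be
computed in time linear in the number of functions. We also find the optimal
rate, in all but one dimension, when convexity is replaced by a bound on
higher-order total variation.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Replacing a long sum by a short reweighted one is a basic step in machine
learning. It is what a coreset does to an empirical risk, and what pruning does
to a layer of a neural network. Let $\cF$ be a class of functions on a common
domain, let $\Delta_m$ be the probability simplex in $\R^m$, and let $\|w\|_0$
count the nonzero entries of $w$. The worst-case error of $n$-term
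sparsification is
\begin{equation}
\label{eq:en}
e_n(\cF) = \sup_{\substack{m\ge1,\ \mu\in\Delta_m\\ f_1,\ldots,f_m\in\cF}}\;
\inf_{\substack{w\in\Delta_m\\ \|w\|_0\le n}}\;
\bigg\|\sum_{i=1}^m \mu_i f_i-\sum_{i=1}^m w_i f_i\bigg\|_\infty .
\end{equation}
The standard class in stochastic convex optimization is $\cC_d$, the convex
1-Lipschitz functions on the Euclidean unit ball $B_d\subseteq\R^d$. Here $f_i$
is the loss on the $i$th example, as a function of the parameter. Drawing $n$
examples at random gives error $\sqrt{d/n}$, up to a logarithmic factor
\citep{shalev2009}, and random sampling can do no better \citep{feldman2016}.

A careful choice of examples beats sampling. Using Lipschitz continuity alone, a
discrepancy argument in the manner of \citet{phillips2013} leads to the exponent
$1/2+1/d$. More is known for {\it hinge functions}
$x\mapsto(\ip{a}{x}+b)_+$, where the problem amounts to approximating a zonoid by
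a zonotope. \citet{blm1989} proved a lower bound of order $n^{-1/2-3/(2d)}$.
After work of \citet{bl1988}, this was matched by \citet{matousek1996} for
$d\ge4$ and by \citet{siegel2025} for $d=2,3$.

Those upper bounds rely on each summand being affine on the two sides of one
hyperplane. A general convex function can bend along arbitrarily many curved
surfaces, and for $d\ge2$ it need not be a mixture of hinges:
$\max\{0,x_1,x_2\}$ is already not one. To our knowledge, the order of
$e_n(\cC_d)$ has remained open, as has the corresponding question for sums of
norms.

\paragraph{The Optimal Rate.} Our main result is that the rate for hinges holds
for the whole class. Throughout, $c,C$ denote positive absolute constants, whose
values may change from line to line. Subscripts indicate dependence on
parameters.

\begin{theorem}
\label{thm:main}
For all $d\ge1$ and $n\ge2$,
$$
c\,d^{-3}\,n^{-\frac12-\frac3{2d}} \;\le\; e_n(\cC_d)\;\le\;
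C\sqrt d\; n^{-\frac12-\frac3{2d}}.
$$
When $d\le n\le e^{cd}$, the upper bound is tight up to an absolute constant.
\end{theorem}

Thus $Cd\,\epsilon^{-2d/(d+3)}$ examples suffice for error $\epsilon\le1$, whatever
the loss. The upper bound rests on one observation. Taylor remainders of convex
functions are nonnegative, so they cannot cancel, and the remainder of the sum
equals the $\ell_1$ norm of the vector of remainders. A net adapted to the sum
alone therefore linearizes all of the summands at once.

\paragraph{Motivating Example.} The loss of a structured support vector machine
\citep{tsochantaridis2005} is
$f_i(x)=\max_y\{\delta_i(y)+\ip{\phi_i(y)}{x}\}$, where $y$ ranges over labels
and $\|\phi_i(y)\|\le1$. With two labels this is a hinge plus an affine function.
With many labels it can approximate any member of $\cC_d$. For $d=3$ parameters,
sampling needs order $\epsilon^{-2}$ examples to reach error $\epsilon$, and the
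Lipschitz exponent gives $\epsilon^{-6/5}$. Theorem \ref{thm:main} gives
$\epsilon^{-1}$, for any number of labels.

\paragraph{Summary of Contributions.} We obtain the following results.
\begin{itemize}
\item We prove the upper bound in Theorem \ref{thm:main}, and give an algorithm
attaining it whose running time, for fixed $d$, is linear in $m$ and polynomial
in $n$.

\item We show that sums of $p$th powers of seminorms on $\R^d$ have
$(1\pm\epsilon)$ sparsifiers of size $O_{d,p}(\epsilon^{-2(d-1)/(d+2)})$. We also
treat differences of convex functions, and coresets with equal weights.

\item We give lower bounds that match, for convex functions and for seminorms,
up to factors polynomial in $d$. The exponent for seminorms is the same for
every $p\ge1$.

\item For functions whose $k$th derivatives are bounded and of bounded
variation, we find the order of $e_n$ whenever $d\ne2k+1$. Truncated powers are
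the worst case below this dimension, but not above it.
\end{itemize}

\paragraph{Other Related Work.} \citet{jlls2023} proved that any sum of norms on
$\R^d$ has a sparsifier of size $O(\epsilon^{-2}d\log(d/\epsilon)\log^{2.5}d)$,
and \citet{jlls2024} treated generalized linear models. This line of work, like
sensitivity sampling \citep{langberg2010}, is concerned with the dependence on
$d$, and its bounds scale as $\epsilon^{-2}$. They are better than our bound for
norms when $d$ is large. For each fixed $d$, ours improves even on
$d/\epsilon^2$ by a power of $\epsilon$.

Sizes below $\epsilon^{-2}$ have been obtained for particular families. Examples
are smooth functions of inner products \citep{karnin2019}, the geometric median
\citep{huang2023,afshani2024}, and the binary hinge loss and $\ell_p$ subspace
sketches \citep{andoni2020,li2023}. \citet{bach2017} brought the zonoid bounds to
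shallow ReLU networks, and \citet{siegelxu2024} and \citet{siegel2025} obtained
sharp rates for ReLU$^k$ networks. In each of these families a summand is
described by about $d$ numbers. We assume no parametrization of the summands.

\paragraph{Outline.} Section \ref{sec:upper} develops the upper bound and the
algorithm, and Section \ref{sec:consequences} draws consequences. Section
\ref{sec:lower} contains the lower bounds. Section \ref{sec:tv} treats
higher-order variation, and Section \ref{sec:discussion} lists what remains open.
Proofs are collected in the appendix.

\section{UPPER BOUND}
\label{sec:upper}

We first approximate the vector of losses by points in a few low-dimensional
subspaces. We then use this structure to discard a constant fraction of the
summands, and repeat.

\subsection{Simultaneous Linearization}

A convex 1-Lipschitz function $f$ on a convex set $S$ extends to one on $\R^d$,
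by $x\mapsto\inf_{y\in S}\{f(y)+\|x-y\|\}$. Given $f_1,\ldots,f_m\in\cC_d$, we can
therefore fix subgradients $g_i(x)$ with $\|g_i(x)\|\le1$ at every $x\in B_d$.
Define vectors in $\R^m$ by
$$
\vf(x)=\big(f_i(x)\big)_{i=1}^m,\qquad
T_y(x)=\big(f_i(y)+\ip{g_i(y)}{x-y}\big)_{i=1}^m .
$$
For fixed $y$, the vectors $T_y(x)$ all lie in a linear subspace $V_y$ of
dimension at most $d+1$. With $g=\frac1m\sum_i g_i$, set
\begin{equation}
\label{eq:rho}
\rho(x,y)=\big\|(x+g(x))-(y+g(y))\big\|.
\end{equation}
The map $x\mapsto x+g(x)$ is the parametrization of a monotone graph due to
\citet{minty1962}. Nets of this kind were used by \citet{dudley1974} and
\citet{bronshtein1975} to approximate a single convex body.

\begin{lemma}
\label{lem:linearize}
For all $x,y\in B_d$,
\begin{equation}
\label{eq:remainder}
\|\vf(x)-T_y(x)\|^2\le \frac m2\,\rho(x,y)^3 .
\end{equation}
Further, for $0<h\le8$, every subset of $B_d$ contains an $h$-net in $\rho$ with
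at most $(8/h)^d$ points.
\end{lemma}

\begin{remark}
Lipschitz continuity alone would give $\rho^2$ in \eqref{eq:remainder}. The third
power is what turns the exponent $1/d$ into $3/(2d)$. The bound is false for the
Euclidean distance, as one sees by letting all the $f_i$ share a kink.
\end{remark}

\subsection{Partial Coloring}

Call $v\in[-1,1]^m$ a {\it partial coloring} if at least $m/2$ of its entries are
$\pm1$. We need the following result from discrepancy theory.

\begin{theorem}[\citealt{lovett2015}]
\label{thm:lm}
Let $b_1,\ldots,b_M\in\R^m$, $v^0\in[-1,1]^m$, and let
$\lambda_1,\ldots,\lambda_M\ge0$ satisfy
\begin{equation}
\label{eq:budget}
\sum_{l} \exp(-\lambda_l^2/16)\le m/16 .
\end{equation}
For any small $\delta>0$, a randomized algorithm running in time polynomial in
$m,M,1/\delta$ finds, with probability at least $0.1$, a point $v\in[-1,1]^m$ such
that $|\ip{v-v^0}{b_l}|\le\lambda_l\|b_l\|$ for all $l$, and $|v_i|\ge1-\delta$
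for at least $m/2$ indices $i$.
\end{theorem}

By compactness, an exact partial coloring satisfying the constraints exists, even
if there are countably many of them. We call $\exp(-\lambda_l^2/16)$ the {\it cost}
of the $l$th constraint.

It will be useful to sparsify several sums with the same weights. Let $\cC_d^q$ be
the class of functions on $q$ disjoint copies of $B_d$ that belong to $\cC_d$ on
each copy.

\begin{lemma}
\label{lem:color}
Let $1\le q\le d+1$, $m\ge64q(d+1)$, and $f_1,\ldots,f_m\in\cC_d^q$. For any
$v^0\in[-1,1]^m$ and $\zeta\in\R^m$, there is a partial coloring $v$ with
$\ip{v-v^0}{\zeta}=0$ and
$$
\bigg\|\sum_{i=1}^m (v_i-v_i^0)f_i\bigg\|_\infty\le C\sqrt d\;m^{\frac12-\frac3{2d}}.
$$
\end{lemma}

Multiplying the $i$th weight by $1+v_i$ deletes every summand with $v_i=-1$.
Iterating this step gives the next lemma.

\begin{lemma}
\label{lem:iterate}
Let $\cF$ be closed under multiplication by scalars in $[0,1]$, and let
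$K,\gamma>0$. Suppose that for all $m\ge m_0$, $f_1,\ldots,f_m\in\cF$ and
$\zeta\in\R^m$, some partial coloring $v$ has $\ip v\zeta=0$ and
$\|\sum_iv_if_i\|_\infty\le Km^{1/2-\gamma}$. Then
$e_n(\cF)\le2^{5+\gamma}Kn^{-1/2-\gamma}$ for all $n\ge2m_0$.
\end{lemma}

Lemmas \ref{lem:color} and \ref{lem:iterate} together give the upper bound.

\begin{theorem}
\label{thm:upper}
For $1\le q\le d+1$ and $n\ge128q(d+1)$, we have
$e_n(\cC_d^q)\le C\sqrt d\,n^{-1/2-3/(2d)}$.
\end{theorem}

\begin{remark}
The scheme behind Lemmas \ref{lem:color} and \ref{lem:iterate}, which chains local
approximations inside a partial coloring and then reweights, is that of
\citet{matousek1996} and \citet{siegel2025}. Their nets come from the
combinatorics of hyperplanes. Lemma \ref{lem:linearize} replaces that ingredient.
\end{remark}

\subsection{Linear-Time Algorithm}

The construction needs only first-order access to the losses. We count arithmetic
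operations on real numbers, and oracle calls, at unit cost.

\begin{proposition}
\label{prop:algorithm}
Fix $d$. Let $f_1,\ldots,f_m\in\cC_d$ be bounded by 1, and given by oracles for
values and for subgradients of norm at most 1. For any $\mu\in\Delta_m$ and
$n\ge2$, weights attaining the upper bound in Theorem \ref{thm:main} can be
computed in expected time $m\cdot\mathrm{poly}(n)$.
\end{proposition}

\section{CONSEQUENCES}
\label{sec:consequences}

\subsection{Sums of Norms}

Homogeneity removes one dimension, and turns additive error into relative error
on all of $\R^d$.

\begin{theorem}
\label{thm:norms}
Let $N_1,\ldots,N_m$ be seminorms on $\R^d$, $d\ge2$, and let $p\ge1$ and
$0<\epsilon<1$. There are weights $w_i\ge0$, at most
$Cp^2d^{2p+2}\epsilon^{-2(d-1)/(d+2)}$ of them nonzero, such that
\begin{equation}
\label{eq:norms}
\bigg|\sum_{i=1}^m w_iN_i(x)^p-\sum_{i=1}^mN_i(x)^p\bigg|
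\le\epsilon\sum_{i=1}^mN_i(x)^p\quad\text{for all }x\in\R^d.
\end{equation}
\end{theorem}

\begin{remark}
Take $p=1$ and let $N_i$ be the support function of a compact convex set
$K_i=-K_i$. For the Minkowski sum $K=\sum_iK_i$, the theorem gives
$(1-\epsilon)K\subseteq\sum_iw_iK_i\subseteq(1+\epsilon)K$ with
$O(d^4\epsilon^{-2(d-1)/(d+2)})$ summands. The zonotope theorem of
\citet{matousek1996} and \citet{siegel2025} is the case where each $K_i$ is a
segment.
\end{remark}

\subsection{Differences of Convex Functions}

Applying Theorem \ref{thm:upper} with $q=2$ to the pairs $(f_i^+,f_i^-)/L_i$, with
$\mu_i$ proportional to $L_i$, gives the following.

\begin{corollary}
\label{cor:dc}
Let $f_i=f_i^+-f_i^-$, where $f_i^\pm$ are convex and $L_i$-Lipschitz on $B_d$,
$L_i>0$. For $n\ge256(d+1)$, there is $w\ge0$ with $\|w\|_0\le n$ and
$$
\bigg\|\sum_i(w_i-1)f_i\bigg\|_\infty\le C\sqrt d\;n^{-\frac12-\frac3{2d}}\sum_iL_i .
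$$
\end{corollary}

\begin{remark}
This applies to ReLU networks of any depth. Put $L(u)=\|a\|$ for a first-layer
unit $u=(\ip ax+b)_+$, and $L(u)=\sum_j|a_j|L(u_j)$ for a later unit
$u=(\sum_ja_ju_j+b)_+$. Since $(G-H)_+=\max\{G,H\}-H$, induction shows that $u$ is
a difference of two convex $L(u)$-Lipschitz functions. So for a scalar output
$\sum_ia_iu_i$, the last hidden layer can be pruned to $n$ units at the rate that
is optimal for shallow networks, with the path norm $\sum_i|a_i|L(u_i)$ as the
scale.
\end{remark}

\subsection{Equal Weights}

Once $d\ge4$, requiring equal weights does not change the rate.

\begin{corollary}
\label{cor:equal}
Let $f_1,\ldots,f_m\in\cC_d$ be bounded by 1, let $\mu\in\Delta_m$, and let $n\ge2$.
There are indices $i_1,\ldots,i_n$, not necessarily distinct, with
$$
\bigg\|\sum_{i=1}^m\mu_if_i-\frac1n\sum_{j=1}^nf_{i_j}\bigg\|_\infty\le C_d\cdot
\begin{cases}
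n^{-1} & d\le2,\\
n^{-1}\log n & d=3,\\
n^{-1/2-3/(2d)} & d\ge4 .
\end{cases}
$$
These orders are optimal, except possibly for the logarithm.
\end{corollary}

\section{LOWER BOUNDS}
\label{sec:lower}

A sum is hard to sparsify if its terms are far from linearly dependent. We
establish this for truncated powers indexed by a grid. Write a point of $\R^d$ as
$x=(x',t)$ with $t\in\R$. For an integer $r\ge1$, and $\sigma=1/(16\sqrt d)$,
define
$$
Z=\{0,\sigma/r,\ldots,(r-1)\sigma/r\}^d,\qquad
R=[0,\sigma]^{d-1}\times[-1/4,1/4]\subseteq B_d,
$$
and let $\ell_z(x)=t-z_d-\ip{z'}{x'}$ for $z=(z',z_d)\in Z$.

\begin{lemma}
\label{lem:ridge}
Fix $k\ge1$. For any $a\in\R^Z$, and any $P(x',t)$ that is a polynomial of degree
at most $k+1$ in $t$ for each $x'$,
$$
\sup_{x\in R}\bigg|\sum_{z\in Z}a_z\,(\ell_z(x))_+^k-P(x)\bigg|
\ge c_k\,(d^2r)^{-k-1/2}\,\|a\|.
$$
\end{lemma}

\begin{theorem}
\label{thm:lower}
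The following hold even if negative weights are allowed.
\begin{enumerate}
\item[(a)] For all $d,n\ge1$, we have $e_n(\cC_d)\ge c\,d^{-3}n^{-1/2-3/(2d)}$.
\item[(b)] If $\max\{2,d\}\le n\le e^{cd}$, then $e_n(\cC_d)\ge c\sqrt{d/n}$.
\item[(c)] Let $d\ge2$, $p\ge1$, and $1\le n<c\,d^{-6}\epsilon^{-2(d-1)/(d+2)}$. There
are seminorms on $\R^d$ for which \eqref{eq:norms} fails whenever $\|w\|_0\le n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent in (a), and in (c) for $p=1$, is due to \citet{blm1989}. We include a
proof in order to track $d$ and to cover all $p$. Part (b) uses the functions
constructed by \citet{feldman2016}. For rank-one seminorms and odd $p$, the
optimal exponent $2(d-1)/(d+2p)$ decreases with $p$ \citep{li2023}. Part (c) shows
that this gain disappears for general seminorms.
\end{remark}

\section{HIGHER-ORDER VARIATION}
\label{sec:tv}

The gradient of a convex Lipschitz function is bounded and of bounded variation.
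One may ask whether this alone explains Theorem \ref{thm:main}, and whether
truncated powers of degree $k$ are the worst case at higher orders. For $k\ge1$,
let $\cV_{k,d}$ be the class of continuous functions on $[-1/2,1/2]^d$ whose weak
derivatives satisfy
$$
\|\partial^\alpha f\|_\infty\le1\quad\text{and}\quad\TV(\partial^\alpha f)\le1
\qquad\text{for all }|\alpha|=k .
$$
Here $\TV$ is the total mass of the distributional gradient in the open cube.

\begin{theorem}
\label{thm:tv}
Fix $k\ge1$ and $d\ne2k+1$. As $n\to\infty$,
$$
e_n(\cV_{k,d})\asymp
\begin{cases}
n^{-\frac12-\frac{2k+1}{2d}} & d<2k+1,\\[2pt]
n^{-\frac12-\frac{k}{d-1}} & d>2k+1 .
\end{cases}
$$
\end{theorem}

\begin{remark}
The first rate is that of ReLU$^k$ units \citep{siegel2025}. The second is strictly
slower than the ReLU$^k$ rate in the same dimension. Taking $k=1$, we see that for
$d\ge4$, convexity cannot be relaxed to bounded variation of the gradient in
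Theorem \ref{thm:main}.
\end{remark}

\section{DISCUSSION}
\label{sec:discussion}

In every fixed dimension, sums of convex Lipschitz functions can be sparsified as
well as sums of hinges, and sums of norms as well as sums of rank-one seminorms.
This settles the dependence on the accuracy in both problems.

Several finer questions remain. The two sides of Theorem \ref{thm:main} differ by
a polynomial in $d$ once $n$ is exponentially large, and we have not optimized the
power of $d$ in Theorem \ref{thm:norms}. We do not know whether the logarithm in
Corollary \ref{cor:equal} is needed, nor the exact order of $e_n(\cV_{k,d})$ at
$d=2k+1$. Finally, our algorithm takes time exponential in $d$, and it would be
useful to know which losses admit a faster one.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound and the tightness claim are parts (a) and (b) of Theorem
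\ref{thm:lower}. For $n\ge128(d+1)$, the upper bound is Theorem \ref{thm:upper} with
$q=1$.

For $2\le n<128(d+1)$, write $\sum_i\mu_if_i(0)$ as a convex combination of the
smallest and the largest $f_i(0)$. These two weights give an error that vanishes
at 0 and is 2-Lipschitz, hence at most 2. This is enough, because in this range
$\sqrt d\,n^{-1/2-3/(2d)}\ge(256d)^{-3/(2d)}/16\ge c$.

\subsection{Proof of Lemma \ref{lem:linearize}}

Write $\rho=\rho(x,y)$, $a=x-y$ and $b=g(x)-g(y)$, so that $\rho=\|a+b\|$. Let $r_i$
be the $i$th entry of $\vf(x)-T_y(x)$. The subgradient inequalities at $y$ and at
$x$ give
$$
0\le r_i\le\ip{g_i(x)-g_i(y)}{x-y}.
$$
Averaging over $i$ shows that $\ip ab\ge0$, and so $\|a\|\le\|a+b\|=\rho$. Also
$4\ip ab\le\|a+b\|^2=\rho^2$. Hence
$$
\max_ir_i\le2\|a\|\le2\rho,\qquad \sum_ir_i\le m\ip ab\le m\rho^2/4 .
$$
The product of these two bounds gives \eqref{eq:remainder}.

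For the net, take a maximal subset whose points are at pairwise $\rho$-distance
greater than $h$. The images $x+g(x)$ lie in a ball of radius 2. If $h\le4$,
comparing volumes shows that there are at most $(1+4/h)^d\le(8/h)^d$ points. If
$4<h\le8$, there is at most one.

\subsection{Proof of Lemma \ref{lem:color}}

\paragraph{Nets.} Set
$$
h_0=8\bigg(\frac{64q(d+1)}{m}\bigg)^{1/d},\qquad h_j=2^{-j}h_0,\qquad
J=\lceil\log_8m\rceil .
$$
The assumption on $m$ gives $h_0\le8$. Since $q\le d+1$, we also have
$h_0\le Cm^{-1/d}$.

Define $\rho$, $T_y$ and $V_y$ separately on each copy of the ball. For
$0\le j\le J$, let $Y_j$ be the union over the copies of the $h_j$-nets from Lemma
\ref{lem:linearize}. Then
$$
|Y_j|\le q(8/h_j)^d=\frac{2^{jd}m}{64(d+1)} .
$$
For $j\ge1$ and $y\in Y_j$, choose a parent $y^-\in Y_{j-1}$ in the same copy with
$\rho(y,y^-)\le h_{j-1}$. The subspace $W_{j,y}=V_y+V_{y^-}$ has dimension at most
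$2d+2\le4d$, so its unit sphere has a Euclidean $1/2$-net of size at most $5^{4d}$.

\paragraph{Constraints.} Apply Theorem \ref{thm:lm} with two kinds of constraints.
First, take $\lambda=0$ for $\zeta$ and for a basis of each $V_y$, $y\in Y_0$. These
cost at most $1+m/64\le m/32$ in total. Second, take $\lambda=12\sqrt{jd}$ for each
vector in the $1/2$-net of each $W_{j,y}$. These cost at most
$$
\sum_{j\ge1}\frac{2^{jd}m}{128}\,5^{4d}e^{-9jd}
\le\frac m{128}\sum_{j\ge1}(1250\,e^{-9})^{jd}\le\frac m{128}.
$$
Thus \eqref{eq:budget} holds. Let $v$ be the resulting partial coloring, and put
$\bar v=v-v^0$. Then $\bar v$ is orthogonal to $\zeta$ and to each $V_y$, $y\in Y_0$.
The norm of a linear functional is at most twice its largest absolute value on a
$1/2$-net of the sphere, so
\begin{equation}
\label{eq:subspace}
|\ip{\bar v}{b}|\le24\sqrt{jd}\,\|b\|\qquad\text{for all }b\in W_{j,y}.
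\end{equation}

\paragraph{Chaining.} Fix a point $x$. Choose $y_J\in Y_J$ in the same copy with
$\rho(x,y_J)\le h_J$, and let $y_{j-1}$ be the parent of $y_j$. By the triangle
inequality, $\rho(x,y_j)\le2h_j$. Writing $t_j=T_{y_j}(x)$, we get from
\eqref{eq:remainder} that
$$
\|\vf(x)-t_j\|\le2\sqrt m\,h_j^{3/2},\qquad\text{and hence}\qquad
\|t_j-t_{j-1}\|\le8\sqrt m\,h_j^{3/2}.
$$
Now decompose $\vf(x)=t_0+\sum_{j=1}^J(t_j-t_{j-1})+(\vf(x)-t_J)$. The first term is
orthogonal to $\bar v$, and $t_j-t_{j-1}\in W_{j,y_j}$. Using \eqref{eq:subspace} for
the sum, and $\|\bar v\|\le2\sqrt m$ for the last term,
$$
|\ip{\bar v}{\vf(x)}|\le192\sqrt{dm}\;h_0^{3/2}\sum_{j\ge1}\sqrt j\,2^{-3j/2}
+4m\,8^{-J/2}h_0^{3/2}\le C\sqrt{dm}\;h_0^{3/2}.
$$
The result follows from $h_0\le Cm^{-1/d}$.

\subsection{Proof of Lemma \ref{lem:iterate} and Theorem \ref{thm:upper}}

Start from $w=\mu$, and suppose the current support has size $s>n$. Let $I$ index
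the $\lceil s/2\rceil\ge m_0$ smallest positive weights. For $i\in I$, at least $s/2$
weights are no smaller than $w_i$, so $w_i\le2/s$. Apply the hypothesis to the
functions $(sw_i/2)f_i\in\cF$, $i\in I$, with $\zeta=(w_i)_{i\in I}$. After replacing
$v$ by $-v$ if necessary, at least $|I|/4\ge s/8$ entries of $v$ equal $-1$.

Replace $w_i$ by $w_i(1+v_i)$ for $i\in I$. The new vector lies in the simplex and
has at most $7s/8$ nonzero entries. The weighted sum changes in sup norm by at most
$$
\frac2s\,K|I|^{1/2-\gamma}\le2^{1+\gamma}Ks^{-1/2-\gamma}.
$$
Repeat until at most $n$ weights remain. Listed from last to first, the support
sizes at which a step is taken exceed $n,\,(8/7)n,\,(8/7)^2n,\ldots$ respectively.
Since $\sum_{j\ge0}(7/8)^{j/2}\le16$, the total error is at most
$2^{5+\gamma}Kn^{-1/2-\gamma}$.

Theorem \ref{thm:upper} follows by using Lemma \ref{lem:color} with $v^0=0$, which
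gives $K=C\sqrt d$, $m_0=64q(d+1)$ and $\gamma=3/(2d)\le3/2$.

\subsection{Proof of Proposition \ref{prop:algorithm}}

For $n<128(d+1)$, use the two weights from the proof of Theorem \ref{thm:main}.
Otherwise, let $X$ be a Euclidean $n^{-2}$-net of $B_d$, of size polynomial in $n$.
The error function is 2-Lipschitz and $n^{-2}\le n^{-1/2-3/(2d)}$, so it suffices to
control the error on $X$.

Read the functions one at a time. By Carath\'eodory's theorem, we can maintain
nonnegative weights on at most $|X|+1$ of them that reproduce both the total weight
and the weighted sum on $X$ of all functions read so far. Each update solves one
linear system of size polynomial in $n$. This takes time $m\cdot\mathrm{poly}(n)$.

Then run the iteration of Lemma \ref{lem:iterate}, with $X$ in place of $B_d$ in the
proof of Lemma \ref{lem:color}. The nets $Y_j\subseteq X$ are found greedily, and
there are polynomially many constraints. At support size $s$, run the algorithm of
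Theorem \ref{thm:lm} with $\delta=s^{-2}$, repeating it until its output has the
stated properties.

After a change of sign, at least $s/8$ of the updated weights satisfy
$w_i(1+v_i)\le\delta w_i$. Delete them and renormalize. Their total is at most
$\delta$, and $|f_i|\le1$, so this adds error at most $2s^{-2}$. That is dominated by
the error bound for the step.

\subsection{Proof of Theorem \ref{thm:norms}}

Let $N=(\sum_iN_i^p)^{1/p}$, and discard any $N_i$ that is identically zero. Every
$N_i$ vanishes on the kernel of $N$, so we may pass to the quotient and assume that
$N$ is a norm. (The claimed size increases with $d$, and one term suffices in
dimension at most 1.) By Auerbach's lemma, we can choose coordinates in which the
basis vectors $\mathbf e_j$ satisfy $N(\mathbf e_j)=1$, and $\|x\|_\infty\le N(x)$
for all $x$.

Let $s_i=\sum_jN_i(\mathbf e_j)>0$, so that $N_i(x)\le s_i\|x\|_\infty$. By
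H\"older's inequality,
$$
S:=\sum_is_i^p\le d^{p-1}\sum_{i,j}N_i(\mathbf e_j)^p=d^p .
$$
On $[-1,1]^d$, the function $N_i^p$ is convex and $ps_i^p$-Lipschitz. Each of the
$d$ facets $\{x_j=1\}$ of this cube, scaled by $1/\sqrt d$, is a convex subset of a
copy of $B_{d-1}$. The restrictions of $N_i^p/(p\sqrt d\,s_i^p)$ to these facets
therefore extend to a member $f_i$ of $\cC_{d-1}^{d}$.

Apply Theorem \ref{thm:upper} with $\mu_i=s_i^p/S$ and $n\ge128d^2$, and divide the
resulting weights by $\mu_i$. This gives $w\ge0$ with $\|w\|_0\le n$ such that, on
all $d$ facets,
$$
\bigg|\sum_iw_iN_i^p-N^p\bigg|\le p\sqrt d\,S\cdot C\sqrt d\;n^{-\frac{d+2}{2(d-1)}}
\le Cp\,d^{p+1}n^{-\frac{d+2}{2(d-1)}}.
$$
Since $2(d-1)/(d+2)<2$, the right side is at most $\epsilon$ for an $n$ of the
stated size. On the facets $N\ge1$, so \eqref{eq:norms} holds there. Every point of
$\R^d$ is a real multiple of a point on one of the facets, and homogeneity
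completes the proof.

\subsection{Proof of Corollary \ref{cor:equal}}

Take $w$ from Theorem \ref{thm:main}, and write
$nw_i=\lfloor nw_i\rfloor+(1+v_i)/2$ with $v_i\in[-1,1)$. Call $i$ fractional if
$|v_i|<1$. Initially at most $n$ indices are fractional.

While there are $s\ge64(d+1)$ fractional indices, apply Lemma \ref{lem:color} to
them, starting from the current $v$, with $\zeta=(1,\ldots,1)$. This preserves
$\sum_iv_i$, at least halves $s$, and changes $\sum_iv_if_i$ by at most
$C_ds^{1/2-3/(2d)}$. These changes add up to $O_d(1)$ for $d\le2$, to $O(\log n)$ for
$d=3$, and to $O_d(n^{1/2-3/(2d)})$ for $d\ge4$.

The remaining fractional values $(1+v_i)/2$ have an integer sum. Round them to 0
or 1 while preserving this sum, at a further cost of $O_d(1)$. We now have
nonnegative integer multiplicities that sum to $n$, and dividing by $n$ gives the
bound.

For $d\ge4$, optimality follows from Theorem \ref{thm:lower}(a), whose functions are
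bounded by 1. In any dimension, the constants $f_1=0$ and $f_2=1$ with
$\mu_2=1/(2n)$ force error at least $1/(2n)$.

\subsection{Proof of Lemma \ref{lem:ridge}}

Denote the supremum by $E$. Fix $x'\in[0,\sigma]^{d-1}$, and let $G(t)$ be the
expression inside the absolute value. Its knots $s_z=z_d+\ip{z'}{x'}$ lie in
$[0,\sigma+d\sigma^2]\subseteq[0,1/12]$, and as a distribution,
$$
G^{(k+2)}=k!\sum_za_z\,\delta'_{s_z}.
$$
Fix a smooth function $\chi$ supported in $(-1/4,1/4)$ and equal to 1 on a
neighborhood of $[0,1/12]$. For any Schwartz function $\psi$,
$$
k!\,\bigg|\sum_za_z\psi'(s_z)\bigg|=\bigg|\int G\,(\chi\psi)^{(k+2)}\bigg|
\le C_kE\,\|\psi\|_{H^{k+2}(\R)} .
$$
So $\sum_za_z\delta'_{s_z}$ has norm at most $C_kE$ in the Sobolev space
$H^{-k-2}(\R)$. In terms of $A(\xi)=\sum_za_ze^{i\ip z\xi}$, this reads
$$
\int_\R\frac{\tau^2}{(1+\tau^2)^{k+2}}\,|A(\tau x',\tau)|^2\,d\tau\le C_kE^2 .
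$$
In particular, for any $\tau_0\ge1$,
\begin{equation}
\label{eq:band}
\frac1{\tau_0}\int_{\tau_0}^{2\tau_0}|A(\tau x',\tau)|^2\,d\tau\le C_k\tau_0^{2k+1}E^2 .
\end{equation}

The function $A$ has period $\omega=2\pi r/\sigma$ in each coordinate. By Parseval's
identity, the mean of $|A|^2$ over a period cell is $\|a\|^2$. Take
$\tau_0=\lceil d/\sigma\rceil\omega\le Cd^2r$, and average \eqref{eq:band} over
uniform $x'\in[0,\sigma]^{d-1}$.

For fixed $\tau\ge\tau_0$, the point $\tau x'$ is uniform on a cube of side
$\tau\sigma\ge d\omega$. Complete period cells fill a fraction at least
$(1-1/d)^{d-1}\ge1/e$ of this cube. (For $d=1$ there is nothing to average.) Also,
$[\tau_0,2\tau_0]$ consists of a whole number of periods. The averaged left side of
\eqref{eq:band} is thus at least $\|a\|^2/e$, which gives
$E\ge c_k\tau_0^{-k-1/2}\|a\|$.

\subsection{Proof of Theorem \ref{thm:lower}}

In all three parts we use $m=2n$ functions and uniform $\mu$. If $\|w\|_0\le n$, then
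$a=\mu-w$ has at least $n$ entries equal to $1/(2n)$. In particular,
$\|a\|\ge1/(2\sqrt n)$.

\paragraph{Part (a).} Let $r=\lceil(2n)^{1/d}\rceil\le4n^{1/d}$, and choose any $2n$
points $z\in Z$. The functions $(\ell_z)_+/2$ belong to $\cC_d$. Lemma
\ref{lem:ridge} with $k=1$ bounds the error below by
$c\,d^{-3}r^{-3/2}\|a\|\ge c\,d^{-3}n^{-1/2-3/(2d)}$.

\paragraph{Part (b).} Let $b$ be uniform on $\{-1,1\}^m$. For any $a$ as above,
$\ip ab$ equals $S/(2n)$ plus an independent symmetric variable, where $S$ is a sum
of $n$ random signs. Let $j$ be the smallest possible value of $S$ that is at least
$\sqrt{dn}/8$. It exists because $d\le n$, and $j\le\sqrt{dn}/8+2$. We use the
probability of a type class \citep[Theorem 11.1.4]{cover2006}, bounding the
Kullback-Leibler divergence by the $\chi^2$ divergence, to get
$\Pr(S=j)\ge e^{-j^2/n}/(n+1)$. Therefore
\begin{equation}
\label{eq:halfspace}
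\Pr\Big(\ip ab\ge\tfrac1{16}\sqrt{d/n}\Big)\ge\eta:=\frac{e^{-d/32-8}}{2(n+1)} .
\end{equation}

Halfspaces in $\R^m$ have VC dimension $m+1$. By the theorem of
\citet{haussler1987}, there is a set $\cB\subseteq\{-1,1\}^m$ of size at most
$C(m/\eta)\log(m/\eta)$ that meets every halfspace of probability at least $\eta$.
Enlarge it so that $\cB=-\cB$. For $2\le n\le e^{cd}$ with $c$ small enough,
$$
|\cB|\le Cn^4e^{d/16}\le e^{d/8}.
$$

A spherical cap $\{x:\ip ux\ge1/2\}$, $\|u\|=1$, has normalized measure at most
$e^{-d/8}$. A greedy choice thus gives unit vectors $u_b\in\R^d$, $b\in\cB$, with
pairwise inner products at most $1/2$. Define
$$
f_i(x)=\max\Big\{0,\ \max_{b\in\cB:\,b_i=1}\ip{u_b}{x}-\tfrac12\Big\}.
$$
Then $f_i\in\cC_d$ and $f_i(u_b)=(1+b_i)/4$. Given $w$, choose $b\in\cB$ in the
halfspace from \eqref{eq:halfspace}. We have
$$
\sum_ia_i\big(f_i(u_b)-f_i(u_{-b})\big)=\tfrac12\ip ab\ge\tfrac1{32}\sqrt{d/n},
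$$
so the error at $u_b$ or at $u_{-b}$ is at least $\sqrt{d/n}/64$.

\paragraph{Part (c).} Let $\varphi(s)=(1+|s|+s^2)^{1/p}$ on $[-1/3,1/3]$. For $s>0$,
with $U=1+s+s^2$,
$$
\varphi''(s)\ge\tfrac1pU^{1/p-2}\big(2U-(U')^2\big)=\tfrac1pU^{1/p-2}(1-2s-2s^2)>0 .
$$
Since $\varphi$ is even and increasing for $s>0$, it is convex. Also $\varphi\ge1$ and
$|\varphi'|\le5/3$. Hence on this interval every tangent line $\alpha+\beta s$ of
$\varphi$ lies between $-1$ and $\varphi$. The supremum over all tangent lines
$$
\Phi(x_0,s)=\sup|\alpha x_0+\beta s|
$$
is therefore a seminorm on $\R^2$ with $\Phi(1,s)=\varphi(s)$ for $|s|\le1/3$.

Take the $2n$ grid points from part (a), in dimension $d-1$. Let $\bar\ell_z$ be the
linear form on $\R\times\R^{d-1}$ with $\bar\ell_z(1,x)=\ell_z(x)$, and set
$N_z(x_0,x)=\Phi(x_0,\bar\ell_z(x_0,x))$. For $x\in R$ we have $|\ell_z(x)|\le1/3$, so
$$
N_z(1,x)^p=2(\ell_z(x))_++1-\ell_z(x)+\ell_z(x)^2\le2 .
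$$
Suppose \eqref{eq:norms} holds with $\|w\|_0\le n$, and let $a=\mu-w/m$. Then
$|\sum_za_zN_z(1,x)^p|\le2\epsilon$ on $R$. Lemma \ref{lem:ridge} with $k=1$, whose
polynomial $P$ absorbs the quadratic part, gives
$\epsilon\ge c\,d^{-3}n^{-(d+2)/(2(d-1))}$. Since $2(d-1)/(d+2)<2$, this implies
$n\ge c\,d^{-6}\epsilon^{-2(d-1)/(d+2)}$.

\subsection{Proof of Theorem \ref{thm:tv}}

In this proof, constants may depend on $k$ and $d$.

\paragraph{Lower bounds.} A fixed multiple of each $(\ell_z)_+^k$ belongs to
$\cV_{k,d}$, and $R\subseteq[-1/2,1/2]^d$. Arguing as in Theorem \ref{thm:lower}(a)
gives $e_n(\cV_{k,d})\ge cn^{-1/2-(2k+1)/(2d)}$.

For $d\ge2$, let $m\in[2n,4n)$ be a power of 2, let $H$ be an $m\times m$ Hadamard
matrix, and let $h=1/\lceil m^{1/(d-1)}\rceil$. Choose $m$ disjoint open cubes of
side $h$ in the domain, with centers $x_j$. For a smooth $\psi$ supported in
$(-1/2,1/2)^d$ with $\psi(0)=1$, put
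$$
f_i(x)=c\,h^k\sum_{j=1}^mH_{ij}\,\psi\big((x-x_j)/h\big).
$$
As $mh^{d-1}\le1$, these functions lie in $\cV_{k,d}$ for small $c$. With uniform
$\mu$ and $\|w\|_0\le n$, the vector $a=\mu-w$ satisfies
$\|H^\top a\|_\infty\ge\|a\|\ge(2m)^{-1/2}$. So the error at some $x_j$ is at least
$cn^{-1/2-k/(d-1)}$.

\paragraph{A multiscale expansion.} We verify the hypothesis of Lemma
\ref{lem:iterate}. Given $f_1,\ldots,f_m\in\cV_{k,d}$, let $\nu_i$ be the sum of the
variation measures of $\partial^\alpha f_i$ over $|\alpha|=k$. Its mass is at most
$C$. For a dyadic subcube $Q$ of side $h$, with interior $Q^\circ$, let $P_Q$ be the
$L_2(Q)$ projection onto polynomials of degree at most $k$. The Poincar\'e
inequalities of orders $k$ and $k+1$ give
$$
\|f_i-P_Qf_i\|_{L_\infty(Q)}\le Ch^k,\qquad
\|f_i-P_Qf_i\|_{L_1(Q)}\le Ch^{k+1}\nu_i(Q^\circ).
$$

For a child $Q'$ of $Q$, expand the polynomial
$P_{Q'}f_i-P_Qf_i=P_{Q'}(f_i-P_Qf_i)$ in monomials rescaled to $Q'$. Each
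coefficient is at most
$$
Ch^{-d}\|f_i-P_Qf_i\|_{L_1(Q)}\le Ch^k\min\{1,h^{1-d}\nu_i(Q^\circ)\}
$$
in absolute value. Collecting a given coefficient over $i=1,\ldots,m$ gives a vector
$b\in\R^m$. Let $\cB_j$ list the nonzero vectors obtained from cubes $Q$ of side
$2^{-j}$, $j\ge0$. Using $\min\{1,y\}^2\le\min\{1,y\}$,
\begin{equation}
\label{eq:levels}
|\cB_j|\le C2^{jd},\qquad \max_{b\in\cB_j}\|b\|^2\le Cm2^{-2kj},\qquad
\sum_{b\in\cB_j}\|b\|^2\le Cm2^{(d-2k-1)j}.
\end{equation}

\paragraph{Constraints.} Require $v$ to be orthogonal to $\zeta$ and to the
coefficient vectors of the projections on the whole cube. This costs at most $C$.
For $J\ge0$ and $t>0$ to be chosen, also require
$$
|\ip vb|\le\sqrt m\,t_j\quad\text{for }b\in\cB_j,\qquad\text{where }
t_j=t\,2^{-|j-J|/4}.
$$
Telescoping along the dyadic cubes that contain a point then gives
$$
\bigg\|\sum_iv_if_i\bigg\|_\infty\le C\sqrt m\sum_{j\ge0}t_j\le C\sqrt m\,t .
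$$
The cost of level $j$ is $\kappa_j=\sum_{b\in\cB_j}\exp(-mt_j^2/(16\|b\|^2))$. For
$l\in\{0,d\}$, the bounds \eqref{eq:levels} and $e^{-y}\le Cy^{-1-l}$ give
\begin{equation}
\label{eq:cost}
\kappa_j\le C2^{jd}\qquad\text{and}\qquad
\kappa_j\le C\,2^{(d-2k-1)j}\,t_j^{-2}\,\big(2^{-kj}/t_j\big)^{2l}.
\end{equation}

If $d\le2k$, take $t=2^{-(k+1/2)J}$. Use the first bound in \eqref{eq:cost} for
$j\le J$, and the second with $l=0$ for $j>J$. In both ranges,
$\kappa_j\le C2^{Jd}2^{-|j-J|/2}$. Choose $J$ so that $2^{Jd}=cm$.

If $d\ge2k+2$, take $t=2^{-kJ}$. Use the second bound with $l=0$ for $j\le J$, and
with $l=d$ for $j>J$. In both ranges, $\kappa_j\le C2^{J(d-1)}2^{-|j-J|/2}$. Choose
$J$ so that $2^{J(d-1)}=cm$.

In either case, for $c$ small and $m$ large, we have $J\ge0$ and \eqref{eq:budget}
holds. So a partial coloring meets all the constraints. Finally,
$t\le Cm^{-\gamma}$, with $\gamma=(2k+1)/(2d)$ in the first case and $\gamma=k/(d-1)$
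in the second. Lemma \ref{lem:iterate} gives the upper bounds.

\begin{thebibliography}{99}
\small

\bibitem[Afshani and Schwiegelshohn(2024)]{afshani2024}
P.~Afshani and C.~Schwiegelshohn. Optimal coresets for low-dimensional geometric
median. In {\it International Conference on Machine Learning}, 2024.

\bibitem[Andoni et~al.(2020)]{andoni2020}
A.~Andoni, C.~Burns, Y.~Li, S.~Mahabadi, and D.~P. Woodruff. Streaming complexity
of SVMs. In {\it APPROX/RANDOM}, 2020.

\bibitem[Bach(2017)]{bach2017}
F.~Bach. Breaking the curse of dimensionality with convex neural networks.
{\it Journal of Machine Learning Research}, 18, 2017.

\bibitem[Bourgain and Lindenstrauss(1988)]{bl1988}
J.~Bourgain and J.~Lindenstrauss. Distribution of points on spheres and
approximation by zonotopes. {\it Israel Journal of Mathematics}, 64, 1988.

\bibitem[Bourgain et~al.(1989)]{blm1989}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by
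zonotopes. {\it Acta Mathematica}, 162, 1989.

\bibitem[Bronshtein and Ivanov(1975)]{bronshtein1975}
E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra.
{\it Siberian Mathematical Journal}, 16, 1975.

\bibitem[Cover and Thomas(2006)]{cover2006}
T.~M. Cover and J.~A. Thomas. {\it Elements of Information Theory}. Wiley, second
edition, 2006.

\bibitem[Dudley(1974)]{dudley1974}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable
boundaries. {\it Journal of Approximation Theory}, 10, 1974.

\bibitem[Feldman(2016)]{feldman2016}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension
strikes back. In {\it Advances in Neural Information Processing Systems}, 2016.

\bibitem[Haussler and Welzl(1987)]{haussler1987}
D.~Haussler and E.~Welzl. $\epsilon$-nets and simplex range queries.
{\it Discrete \& Computational Geometry}, 2, 1987.

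\bibitem[Huang et~al.(2023)]{huang2023}
L.~Huang, R.~Huang, Z.~Huang, and X.~Wu. On coresets for clustering in small
dimensional Euclidean spaces. In {\it International Conference on Machine
Learning}, 2023.

\bibitem[Jambulapati et~al.(2023)]{jlls2023}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying sums of norms. In
{\it Symposium on Foundations of Computer Science}, 2023.

\bibitem[Jambulapati et~al.(2024)]{jlls2024}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying generalized
linear models. In {\it Symposium on Theory of Computing}, 2024.

\bibitem[Karnin and Liberty(2019)]{karnin2019}
Z.~Karnin and E.~Liberty. Discrepancy, coresets, and sketches in machine learning.
In {\it Conference on Learning Theory}, 2019.

\bibitem[Langberg and Schulman(2010)]{langberg2010}
M.~Langberg and L.~J. Schulman. Universal $\epsilon$-approximators for integrals.
In {\it Symposium on Discrete Algorithms}, 2010.

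\bibitem[Li et~al.(2023)]{li2023}
Y.~Li, H.~Lin, and D.~P. Woodruff. The $\ell_p$-subspace sketch problem in small
dimensions with applications to support vector machines. In {\it Symposium on
Discrete Algorithms}, 2023.

\bibitem[Lovett and Meka(2015)]{lovett2015}
S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the
edges. {\it SIAM Journal on Computing}, 44, 2015.

\bibitem[Matou\v{s}ek(1996)]{matousek1996}
J.~Matou\v{s}ek. Improved upper bounds for approximation by zonotopes.
{\it Acta Mathematica}, 177, 1996.

\bibitem[Minty(1962)]{minty1962}
G.~J. Minty. Monotone (nonlinear) operators in Hilbert space.
{\it Duke Mathematical Journal}, 29, 1962.

\bibitem[Phillips(2013)]{phillips2013}
J.~M. Phillips. $\epsilon$-samples for kernels. In {\it Symposium on Discrete
Algorithms}, 2013.

\bibitem[Shalev-Shwartz et~al.(2009)]{shalev2009}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex
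optimization. In {\it Conference on Learning Theory}, 2009.

\bibitem[Siegel(2025)]{siegel2025}
J.~W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow
neural networks. {\it Constructive Approximation}, 2025.

\bibitem[Siegel and Xu(2024)]{siegelxu2024}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy,
and $n$-widths of shallow neural networks. {\it Foundations of Computational
Mathematics}, 24, 2024.

\bibitem[Tsochantaridis et~al.(2005)]{tsochantaridis2005}
I.~Tsochantaridis, T.~Joachims, T.~Hofmann, and Y.~Altun. Large margin methods for
structured and interdependent output variables. {\it Journal of Machine Learning
Research}, 6, 2005.

\end{thebibliography}

\end{document}
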